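\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[thm]{\bf Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Pro}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\vt}{\vartheta}
\newcommand{\MLE}{\hat{\vartheta}}
\newcommand{\br}{\langle M\rangle}
\newcommand{\Wb}{\overline{W}}

\title{A Note on the Controlled Mixed Fractional Ornstein--Uhlenbeck Process:
a Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the limit theorems of Cai and Zhang for the maximum
likelihood estimator in the mixed fractional Ornstein--Uhlenbeck model with an
input. They all follow from one fact: in innovation coordinates, the response
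kernel of the model is $e^{-\vt(t-s)}$ plus a square integrable kernel. The same
argument shows that the accompanying claims of optimality and efficiency are false
as stated. We give a necessary and sufficient condition for them, and prove them
without any condition for inputs whose energy cannot concentrate at the start of
the experiment.

\medskip\noindent
\textit{Keywords:} mixed fractional Brownian motion, maximum likelihood,
Hilbert--Schmidt perturbation, input design
\end{abstract}

\section{Introduction}

Likelihood inference for the drift of an Ornstein--Uhlenbeck process is classical
when the noise is Brownian \cite{Kut}. Kleptsyna and Le Breton \cite{KL02} extended
it to fractional noise, and Chigansky and Kleptsyna \cite{CK19} to the mixed noise
of Cheridito \cite{Che01}. This note concerns the mixed model with a deterministic
input, studied by Cai and Zhang \cite{CZ20}.

One observes, on $[0,T]$, the solution of
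\begin{equation}\label{model}
dX_t=-\vt X_t\,dt+u(t)\,dt+d\xi_t,\qquad X_0=0,\qquad \xi=W+B^H .
\end{equation}
Here $\vt>0$ is unknown, the input $u$ is known, $W$ is a Brownian motion, and $B^H$
is an independent fractional Brownian motion. Throughout, $H\in(0,1)$ and $H\ne1/2$.
Constant inputs were treated in \cite{CHX20} and again in \cite{CZ20}.

The input may also be chosen to maximize the Fisher information under an energy
constraint, as in Ovseevich et al.\ \cite{OKC00} for Brownian noise and in Brouste
et al.\ \cite{BKP12,BC13} for fractional noise. Write $\mathcal J_T(\vt)$ for the
largest information available. An estimator $\overline\vt_T$ is called efficient on
a compact set $\mathbb K\subset(0,\infty)$ if
\begin{equation}\label{eff}
\lim_{T\to\infty}\ \sup_{\vt\in\mathbb K}\
\mathcal J_T(\vt)\,\E_\vt(\overline\vt_T-\vt)^2=1 .
\end{equation}
The main result of \cite{CZ20} concerns a particular input $v_{opt}$, which does
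not depend on $\vt$. It says that the maximum likelihood estimator (MLE) is then
consistent and asymptotically normal with convergence of all moments, uniformly on
compacts. It is further asserted that $v_{opt}$ is asymptotically optimal and that
the MLE satisfies \eqref{eff}.

The existing proof has three layers. Sharp asymptotics for the eigenvalues and
eigenfunctions of the fractional covariance operator come from \cite{CK18}. These
are used in \cite{CK19} to control two derivatives of the bracket of the fundamental
martingale, and hence a matrix Riccati equation for the Laplace transform of the
observed information. Finally, \cite{CZ20} adds the input through a Cameron--Martin
formula and a second Riccati equation. We know of no earlier proof that avoids the
first two layers, and recent work such as \cite{Cai25} still builds on them.

We use none of the three. From the literature on this model we take only the
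finite-horizon formulas for the likelihood, recalled in Section \ref{sec:transf}.
An orthogonal projection shows that one deterministic function is square integrable
(Lemma \ref{lem:h}). A change of variables then reduces the model to two scalar
linear equations, and shows that its response operator is a Hilbert--Schmidt
perturbation of the classical one (Lemma \ref{lem:key}). What remains is a
computation with independent Gaussian variables.

This proves every consistency, normality and moment assertion of
\cite[Theorems 2.1, 2.3, 2.4]{CZ20} at full strength. \emph{The optimality assertion
of \cite[Theorem 2.2]{CZ20} and the efficiency clause of \cite[Theorem 2.3]{CZ20}
cannot be proved as stated, because they are false.} They fail for every $\vt$ when
$H\ge1/4$, and for all large $\vt$ when $H<1/4$. We give the exact condition under
which they hold. We also show that they always hold if the energy spent up to each
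fixed time is bounded independently of $T$.

Section 2 states the results, numbered as in \cite{CZ20}. Section 3 derives them
from four lemmas, which are proved in the Appendix.

\section{Main Results}

\subsection{Transforming the model}\label{sec:transf}

We recall two known facts. The first is the innovation representation
\cite[Theorem 2.4, Corollary 2.9]{CCK16}. There are deterministic kernels $g$ and
$\hat g$ such that the continuous Gaussian martingale
$M_t=\E(W_t\mid\mathcal F^\xi_t)$ satisfies
\begin{equation}\label{M}
M_t=\int_0^tg(s,t)\,d\xi_s,\qquad \br_t=\int_0^tg(s,t)\,ds,\qquad
\xi_t=\int_0^t\hat g(s,t)\,dM_s ,
\end{equation}
and $\br$ has a positive density on $(0,\infty)$. The process
$Z_t=\int_0^tg(s,t)\,dX_s$ generates the same filtration as $X$, and
\begin{gather}
dZ_t=(v(t)-\vt Q_t)\,d\br_t+dM_t,\label{Z}\\
Q_t=\frac{d}{d\br_t}\int_0^tg(s,t)X_s\,ds,\qquad
v(t)=\frac{d}{d\br_t}\int_0^tg(s,t)u(s)\,ds.\label{Qv}
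\end{gather}
The second is the identity \cite[Lemma 2.1]{CK19}
\begin{equation}\label{psi}
Q_t=\int_0^t\psi(s,t)\,dZ_s,\qquad
\psi(s,t)=\frac12\Big(\frac{dt}{d\br_t}+\frac{ds}{d\br_s}\Big).
\end{equation}
The existence of this stochastic integral includes the local integrability of
$t\mapsto\psi(t,t)$.

As in \cite{CZ20}, inputs are indexed by $v\in L^2_{loc}(d\br)$, through
$\int_0^tu(s)\,ds=\int_0^t\hat g(s,t)v(s)\,d\br_s$. Adding an input is thus the
Cameron--Martin shift $dM\mapsto dM+v\,d\br$. It preserves null sets, so
\eqref{psi}, which is stated in \cite{CK19} for $u=0$, holds for every input.

By \eqref{Z} and Girsanov's theorem, the log-likelihood is, up to a term free
of $\vt$,
$$
\vt\int_0^TQ_t\,\big(v(t)\,d\br_t-dZ_t\big)-\frac{\vt^2}2S_T,\qquad
S_T=\int_0^TQ_t^2\,d\br_t .
$$
Hence the Fisher information is $\mathcal I_T(\vt,v)=\E_\vt S_T$, and the maximizer
$\MLE_T$ satisfies
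\begin{equation}\label{error}
\MLE_T-\vt=-\frac1{S_T}\int_0^TQ_t\,dM_t .
\end{equation}

We now pass from $d\br$ to Lebesgue measure. Write $(\cdot,\cdot)_T$ and
$\|\cdot\|_T$ for the scalar product and norm of $L^2[0,T]$. The symbol $\|\cdot\|$
denotes the norm of $L^2(\R_+)$, or the operator norm on that space. Put
$$
a=\sqrt{d\br/dt},\qquad b=1/a,\qquad w=av,\qquad x=aQ,\qquad
\Wb_t=\int_0^tb\,dM .
$$
Then $a,b\in L^2_{loc}[0,\infty)$, the process $\Wb$ is a Brownian motion, and
$S_T=\|x\|_T^2$. Let $V$ be the Volterra operator with kernel
$$
V(t,s)=\tfrac12\big(a(t)b(s)+b(t)a(s)\big),\qquad s<t .
$$
Substituting \eqref{Z} in \eqref{psi} gives
\begin{equation}\label{volterra}
(\Id+\vt V)x=Vw+\int_0^{\cdot}V(\cdot,s)\,d\Wb_s .
\end{equation}
The kernel of $V$ is locally square integrable, so $\Id+\vt V$ is invertible on
each $L^2[0,T]$. The \emph{response operator} $K=K_\vt=(\Id+\vt V)^{-1}V$ is again
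a Volterra operator with a locally square integrable kernel, and
\begin{gather}
x=Kw+\int_0^{\cdot}K(\cdot,s)\,d\Wb_s,\label{x}\\
\mathcal I_T(\vt,v)=\tau_T+\|Kw\|_T^2,\qquad
\tau_T=\int_0^T\!\!\int_0^tK(t,s)^2\,ds\,dt.\label{split}
\end{gather}
Formula \eqref{split} is the splitting of the information used in \cite{BC13,CZ20}.

\subsection{The MLE under a constant drift}

\begin{thm}\label{thm:const}
Let $u\equiv\alpha\in\R$. As $T\to\infty$,
$$
\sqrt T(\MLE_T-\vt)\xrightarrow{d}
\begin{cases}
\mathcal N(0,2\vt), & H>1/2,\\[2pt]
\mathcal N\Big(0,\dfrac{2\vt^2}{2\alpha^2+\vt}\Big), & H<1/2,
\end{cases}
$$
and all moments converge.
\end{thm}

The case $\alpha=0$ is the main theorem of \cite{CK19} for a process started at
zero, which is therefore reproved here as well.

\subsection{The input design problem}

\subsubsection{Fisher information}

The admissible inputs and the candidate optimum of \cite{CZ20} are
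$$
\mathcal V_T=\Big\{v:\ \int_0^Tv^2\,d\br\le T\Big\},\qquad
v_{opt}(t)=\sqrt{\psi(t,t)} .
$$
Thus $v_{opt}$ corresponds to $w\equiv1$. (The square root is missing in the
statement of \cite[Theorem 2.2]{CZ20}, but is present in its proof.) Fix any finite
function $\omega$ on $\R_+$ with $\omega(t)\ge t$, and consider also the smaller
class
$$
\mathcal V_T^\omega=\Big\{v\in\mathcal V_T:\
\int_0^tv^2\,d\br\le\omega(t)\ \text{ for all }t\le T\Big\},
$$
which contains $v_{opt}$. Let $\mathcal J_T(\vt)$ and $\mathcal J^\omega_T(\vt)$ be
the suprema of $\mathcal I_T(\vt,v)$ over $\mathcal V_T$ and $\mathcal V_T^\omega$
respectively. Finally, set
$$
\mathcal I(\vt)=\frac1{2\vt}+\frac1{\vt^2},\qquad
D_H=\sup_{T>0}\big(\|a\|_T\|b\|_T-T\big)\in[0,\infty].
$$

\begin{thm}\label{thm:design}
The following hold as $T\to\infty$, with limits uniform on compact subsets of
$(0,\infty)$.
\begin{enumerate}
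\item[(i)] Both $\mathcal I_T(\vt,v_{opt})/T$ and $\mathcal J_T^\omega(\vt)/T$ tend
to $\mathcal I(\vt)$. So $v_{opt}$ is asymptotically optimal in
$\mathcal V_T^\omega$.
\item[(ii)] $\mathcal J_T(\vt)/T$ has a finite limit
$\mathcal J(\vt)\ge\mathcal I(\vt)$. Equality holds if and only if $\vt D_H\le2$.
\item[(iii)] $D_H>0$ for every $H\ne1/2$, and $D_H=\infty$ if moreover $H\ge1/4$.
\end{enumerate}
\end{thm}

\subsubsection{Asymptotic normality of the MLE}

\begin{thm}\label{thm:main}
Let $v=v_{opt}$, let $\mathbb K\subset(0,\infty)$ be compact, and let
$\eta_\vt\sim\mathcal N(0,\mathcal I(\vt)^{-1})$. For all $\nu>0$, $p>0$ and bounded
continuous $f$, as $T\to\infty$,
\begin{gather*}
\sup_{\vt\in\mathbb K}\Pro_\vt\big(|\MLE_T-\vt|>\nu\big)\to0,\\
\sup_{\vt\in\mathbb K}\Big|\E_\vt f\big(\sqrt T(\MLE_T-\vt)\big)
-\E f(\eta_\vt)\Big|\to0,\\
\sup_{\vt\in\mathbb K}\Big|\E_\vt\big|\sqrt T(\MLE_T-\vt)\big|^p
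-\E|\eta_\vt|^p\Big|\to0 .
\end{gather*}
The MLE always satisfies \eqref{eff} with $\mathcal J_T^\omega$ in place of
$\mathcal J_T$. It satisfies \eqref{eff} itself if and only if
$D_H\max\mathbb K\le2$.
\end{thm}

\begin{thm}\label{thm:strong}
For $v=v_{opt}$, and also for $u\equiv\alpha$, we have $\MLE_T\to\vt$ almost surely.
\end{thm}

\begin{remark}
Maximizing the likelihood over $[0,\infty)$ rather than $\R$ replaces $\MLE_T$ by
its positive part. This does not increase the error, and changes nothing on the
event $|\MLE_T-\vt|<\vt$. All the statements therefore hold for that version too.
\end{remark}

\section{Proofs of Main Results}

Let $K^0$ be the Volterra operator with kernel $e^{-\vt(t-s)}$. By Young's
inequality, $\|K^0\|\le1/\vt$. Lemma \ref{lem:key} says that
\begin{equation}\label{key}
K=K^0+N,\qquad\text{with $N$ Hilbert--Schmidt on }L^2(\R_+).
\end{equation}
In particular, $K$ is bounded and $\tau_T/T\to1/(2\vt)$. By Lemma \ref{lem:stat},
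the behaviour of the MLE is then determined by the limit of $\|Kw\|_T^2/T$.

\subsection{Proof of Theorem \ref{thm:const}}

By \eqref{M} and \eqref{Qv} we have $v\equiv\alpha$, so $w=\alpha a$. Lemma
\ref{lem:h} shows that $Kw-\alpha a/\vt\in L^2(\R_+)$. Since $\|a\|_T^2=\br_T$,
Lemma \ref{lem:bracket} shows that $\|Kw\|_T^2/T$ tends to $0$ if $H>1/2$, and to
$\alpha^2/\vt^2$ if $H<1/2$. Now apply Lemma \ref{lem:stat}. \qed

\subsection{Proof of Theorem \ref{thm:design}}

(i) Take any $v_T\in\mathcal V_T^\omega$ and let $w_T=av_T\mathbf 1_{[0,T]}$. The
functions $w_T/\sqrt T$ lie in the unit ball of $L^2(\R_+)$ and tend to $0$ in each
$L^2[0,t]$. So they tend to $0$ weakly. As $N$ is compact, $\|Nw_T\|=o(\sqrt T)$,
and therefore
$$
\|Kw_T\|_T=\|K^0w_T\|_T+o(\sqrt T)\le\sqrt T/\vt+o(\sqrt T).
$$
The input $v_{opt}$ attains this bound, because $(K^01)(t)=(1-e^{-\vt t})/\vt$:
\begin{equation}\label{K1}
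\|K1\|_T^2/T\to1/\vt^2 .
\end{equation}
Both claims now follow from \eqref{split}.

\smallskip
(ii) Let $k_T$ be the norm of $K$ on $L^2[0,T]$; it increases to $\|K\|$. By
\eqref{split}, $\mathcal J_T(\vt)=\tau_T+Tk_T^2$. Hence
$$
\mathcal J(\vt)=\frac1{2\vt}+\|K\|^2 ,
$$
and $\|K\|\ge1/\vt$ by \eqref{K1}. Any $f\in L^2[0,T]$ can be written as
$f=y+\vt Vy$, and then $Kf=Vy$. The function $2yVy$ is the derivative of
$\big(\int_0^tay\big)\big(\int_0^tby\big)$, so
$$
\|f\|_T^2-\vt^2\|Kf\|_T^2=\|y\|_T^2+2\vt(y,Vy)_T=\|y\|_T^2+\vt\,(a,y)_T\,(b,y)_T .
$$
Since $(a,b)_T=T$, the quadratic form $(a,y)_T(b,y)_T$ has eigenvalues
$\frac12(T\pm\|a\|_T\|b\|_T)$ and $0$. Consequently
\begin{equation}\label{criterion}
k_T\le1/\vt\iff\vt\big(\|a\|_T\|b\|_T-T\big)\le2 .
\end{equation}
Thus $\|K\|=1/\vt$ exactly when $\vt D_H\le2$.

By \eqref{compare} below, the limits in (i) and (ii) are unchanged if the
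information is evaluated along any sequences $T_n\to\infty$ and $\vt_n\to\vt$. So
they are continuous in $\vt$ and uniform on compacts.

\smallskip
(iii) Suppose that $D_H<\infty$. We have
$$
\min_{c>0}\|a/c-cb\|_T^2=2\big(\|a\|_T\|b\|_T-T\big).
$$
So the compact sets $\{c>0:\|a/c-cb\|_T^2\le2D_H\}$ are nonempty. They decrease
with $T$, and hence have a common point $c$. Since $|z-1|\le|z-1/z|$ for $z>0$, the
function $\delta=a/c-1$ satisfies $\|\delta\|^2\le2D_H$. It follows that
$$
\br_T=c^2\int_0^T(1+\delta)^2\,dt=c^2T+o(\sqrt T).
$$
By Lemma \ref{lem:bracket}, this forces $H<1/2$ and $c=1$, and then
$T^{2H}=o(\sqrt T)$, that is, $H<1/4$. If $D_H=0$ we would even have $\br_T=T$,
which the same lemma excludes. \qed

\begin{remark}
A better input than $v_{opt}$ is easy to describe when $\vt D_H>2$. Fix $T_0$ with
$k_{T_0}>1/\vt$ and a unit vector $f\in L^2[0,T_0]$ with $\|Kf\|_{T_0}>1/\vt$. Then
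take $w=\sqrt Tf$, which spends all the energy before time $T_0$. The step of
\cite{CZ20} that fails is the bound $\nu_1(T)\le\vt^{-2}$ in Lemma 4.1 there: the
eigenvalue $\nu_1(T)$ is our $k_T^2$, and obeys \eqref{criterion}. A related effect
is known for purely fractional noise, where the domain of the limiting cumulant
generating function of $S_T$ ends strictly before $\vt^2/2$
\cite[Section 2]{BCS11}.
\end{remark}

\subsection{Proof of Theorem \ref{thm:main}}

By \eqref{K1}, Lemma \ref{lem:stat} applies at every $\vt>0$, with
$I=\mathcal I(\vt)$. It gives the three limits along all sequences $T_n\to\infty$
and $\vt_n\to\vt$. As $\mathbb K$ is compact and $\mathcal I$ is continuous, the
limits are uniform on $\mathbb K$. Taking $p=2$ and using Theorem \ref{thm:design},
we get, uniformly on $\mathbb K$,
$$
\mathcal J_T^\omega(\vt)\,\E_\vt(\MLE_T-\vt)^2\to1,\qquad
\mathcal J_T(\vt)\,\E_\vt(\MLE_T-\vt)^2\to\frac{\mathcal J(\vt)}{\mathcal I(\vt)} .
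$$
The last ratio is at least $1$, with equality exactly when $\vt D_H\le2$. \qed

\subsection{Proof of Theorem \ref{thm:strong}}

For either input, Lemma \ref{lem:stat} shows that $S_T\to\infty$ in probability.
Since $S_T$ increases with $T$, it tends to infinity almost surely. It is the
bracket of the martingale in \eqref{error}, so the strong law of large numbers for
continuous martingales gives the result. \qed

\section{Appendix}

\begin{lem}\label{lem:h}
The function $h=(\Id+\vt V)^{-1}a=a-\vt Ka$ belongs to $L^2(\R_+)$.
\end{lem}

\begin{proof}
Keep the noise fixed and change the input from $u\equiv0$ to $u\equiv1$. This adds
$(1-e^{-\vt t})/\vt$ to $X_t$ and, by \eqref{x}, adds $Ka$ to $x$. By \eqref{Qv} and
\eqref{M}, we have $\int_0^tax\,ds=\int_0^tg(s,t)X_s\,ds$ and
$\int_0^ta^2\,ds=\int_0^tg(s,t)\,ds$. Hence
$$
\int_0^tah\,ds=\int_0^tg(s,t)e^{-\vt s}\,ds=\E(\zeta M_t),\qquad
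\zeta=\int_0^\infty e^{-\vt s}\,dW_s ,
$$
where the second equality uses the independence of $W$ and $B^H$. The orthogonal
projection of $\zeta$ on the Gaussian space of $\Wb$ is
$\int_0^\infty\tilde h\,d\Wb$ for some $\tilde h\in L^2(\R_+)$. Since
$M_t=\int_0^ta\,d\Wb$, we also have $\E(\zeta M_t)=\int_0^ta\tilde h\,ds$ for all
$t$. Thus $h=\tilde h$ almost everywhere.
\end{proof}

\begin{lem}\label{lem:key}
The operator $K-K^0$ is Hilbert--Schmidt on $L^2(\R_+)$. Consequently
$\|K\|<\infty$ and $\tau_T/T\to1/(2\vt)$.
\end{lem}

The proof modifies a rescaling from \cite[Lemma 2.4]{CK19}. There the two components
of the state are multiplied by $a$ and $1/a$, which calls for estimates on $a'/a$.
We use instead a regularized version $r$ of $a$, chosen to make the system
triangular. The system \eqref{pq} is, up to an exponential factor, that of a Krein
string. The square integrability in Step 1 was suggested by the Szeg\H{o} theorem of
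Bessonov and Denisov \cite{BD} for such strings, but we use no result from that
theory.

\begin{proof}
\emph{Step 1: the change of variables.} Consider the linear system
\begin{equation}\label{pq}
p'=\frac\vt2(a^2q-p),\qquad q'=\frac\vt2(b^2p-q),
\end{equation}
whose coefficients are locally integrable. The pair $e^{\vt t/2}(p,q)$ solves a
linear system with nonnegative coefficients. So once both of its components are
nonnegative, they are nondecreasing from then on.

Put $p_0=\frac\vt2\int_0^tah$ and $q_0=1-\frac\vt2\int_0^tbh$. The equation
$h=a-\vt Vh$ reads $h=aq_0-bp_0$. Therefore $(p_0,q_0)$ is the solution of
\eqref{pq} starting at $(0,1)$, and both of its components are positive for $t>0$.
Moreover
$$
(p_0q_0)'=\frac\vt2h\,(aq_0-bp_0)=\frac\vt2h^2 ,
$$
so $p_0q_0$ is bounded, by Lemma \ref{lem:h}.

Let $(p,q)$ be the solution starting at $(1,1)$, which is positive on $[0,\infty)$.
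Choose $C$ such that $p\le Cp_0$ and $q\le Cq_0$ at $t=1$. These inequalities
persist for $t\ge1$, because $(Cp_0-p,\,Cq_0-q)$ solves \eqref{pq}. So $pq$ is
bounded too. Define
$$
r=\sqrt{p/q},\qquad\gamma=\tfrac12(a/r+br),\qquad\sigma=\tfrac12(a/r-br).
$$
Then $\gamma^2-\sigma^2=1$, and \eqref{pq} becomes
$$
\frac{p'}p=\frac\vt2\big((\gamma+\sigma)^2-1\big)=\vt\sigma(\sigma+\gamma),\qquad
\frac{q'}q=\frac\vt2\big((\gamma-\sigma)^2-1\big)=\vt\sigma(\sigma-\gamma).
$$
Subtracting gives $r'/r=\vt\gamma\sigma$. Adding gives $(\log pq)'=2\vt\sigma^2$.
Since $pq$ is bounded, we conclude that $\sigma\in L^2(\R_+)$.

\smallskip
\emph{Step 2: a formula for $K$.} Let $f\in L^2(\R_+)$ and $y=f-\vt Kf$, so that
$Kf=Vy$. Set
$$
A_\pm(t)=\frac12\Big(\frac1{r(t)}\int_0^tay\,ds\ \pm\ r(t)\int_0^tby\,ds\Big).
$$
Then $Kf=\gamma A_+-\sigma A_-$, and so $y=f-\vt\gamma A_++\vt\sigma A_-$.
Differentiating, and using $r'/r=\vt\gamma\sigma$, we obtain
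\begin{align*}
A_+'&=\gamma y-\vt\gamma\sigma A_-=-\vt\gamma^2A_++\gamma f,\\
A_-'&=\sigma y-\vt\gamma\sigma A_+=\vt\sigma^2A_-+\sigma(f-2\vt\gamma A_+),
\end{align*}
with $A_\pm(0)=0$. Solving these two scalar equations in turn gives
$\gamma A_+=Gf$ and $\sigma A_-=L(f-2\vt Gf)$, where $G$ and $L$ are the Volterra
operators with kernels
$$
G(t,s)=\gamma(t)\gamma(s)\,e^{-\vt\int_s^t\gamma^2},\qquad
L(t,s)=\sigma(t)\sigma(s)\,e^{\vt\int_s^t\sigma^2}.
$$
Thus
\begin{equation}\label{formula}
K=G-L(\Id-2\vt G).
\end{equation}

\emph{Step 3: the estimate.} Since
$|L(t,s)|\le e^{\vt\|\sigma\|^2}|\sigma(t)\sigma(s)|$, the operator $L$ is
Hilbert--Schmidt. From $\gamma^2=1+\sigma^2$, $1\le\gamma\le1+|\sigma|$ and
$1-e^{-z}\le\sqrt z$ we get
$$
|G(t,s)-e^{-\vt(t-s)}|\le e^{-\vt(t-s)}
\Big(|\sigma(t)|+|\sigma(s)|+|\sigma(t)\sigma(s)|
+\Big(\vt\int_s^t\sigma^2\Big)^{1/2}\Big).
$$
Each of the four terms is square integrable on $\{0<s<t<\infty\}$, by Fubini's
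theorem. So $G-K^0$ is Hilbert--Schmidt. In particular $G$ is bounded, and
\eqref{formula} shows that $K-K^0$ is Hilbert--Schmidt. Finally,
$\int_0^T\!\int_0^te^{-2\vt(t-s)}\,ds\,dt=T/(2\vt)+O(1)$, so
$\sqrt{\tau_T}=\sqrt{T/(2\vt)}+O(1)$ by the triangle inequality.
\end{proof}

\begin{lem}\label{lem:stat}
Fix $\vt>0$, and write $S_T(\vt)$ for the variable $S_T$ in the model with
parameter $\vt$, the noise being fixed.
\begin{enumerate}
\item[(a)] If $\varepsilon=|\vt'-\vt|\,\|K_\vt\|<1$, then for every input and
every $T$,
\begin{equation}\label{compare}
(1+\varepsilon)^{-2}S_T(\vt)\le S_T(\vt')\le(1-\varepsilon)^{-2}S_T(\vt)
\qquad\text{a.s.}
\end{equation}
\item[(b)] Suppose that $\|K_\vt w\|_T^2/T\to\kappa<\infty$, and put
$I=1/(2\vt)+\kappa$. Let $T_n\to\infty$ and $\vt_n\to\vt$. Then
$S_{T_n}(\vt_n)/T_n\to I$ in probability. Under $\Pro_{\vt_n}$, the variables
$\sqrt{T_n}(\MLE_{T_n}-\vt_n)$ converge to $\mathcal N(0,1/I)$ in law and with all
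absolute moments.
\end{enumerate}
\end{lem}

\begin{proof}
(a) The right-hand side of \eqref{volterra} does not depend on the parameter. So
the two solutions satisfy $x^\vt=x^{\vt'}+(\vt'-\vt)K_\vt x^{\vt'}$. Taking norms in
$L^2[0,T]$ gives \eqref{compare}.

(b) First keep the parameter equal to $\vt$. By \eqref{x}, $x$ is a Gaussian vector
in $L^2[0,T]$. Its covariance operator has eigenvalues $\nu_j\le\|K\|^2$, with sum
$\tau_T$. In an orthonormal eigenbasis,
$$
S_T=\sum_j(\mu_j+\sqrt{\nu_j}\,\chi_j)^2 ,
$$
with constants $\mu_j$ and independent standard normal variables $\chi_j$. By
\eqref{split} and Lemma \ref{lem:key}, $\E S_T/T\to I$. Also
$$
\operatorname{Var}S_T=\sum_j(2\nu_j^2+4\nu_j\mu_j^2)\le4\|K\|^2\,\E S_T=O(T).
$$
Hence $S_T/T\to I$ in probability.

Fix an integer $k\ge1$. Minkowski's inequality, applied to the series, gives
$\E S_T^k\le C_k(\E S_T)^k$. For large $T$, every $\nu_j$ is at most
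$\bar\nu=\tau_T/(2k+2)$. By concavity,
$\log(1+2\lambda\nu_j)\ge(\nu_j/\bar\nu)\log(1+2\lambda\bar\nu)$ for $\lambda>0$.
Therefore
$$
\E e^{-\lambda S_T}\le\prod_j(1+2\lambda\nu_j)^{-1/2}\le(1+2\lambda\bar\nu)^{-k-1},
$$
and so
$$
\E S_T^{-k}=\frac1{(k-1)!}\int_0^\infty\lambda^{k-1}\,\E e^{-\lambda S_T}\,d\lambda
\le C_k\tau_T^{-k}.
$$
Thus $\limsup_T\E(S_T/T)^{\pm k}<\infty$.

By (a), the convergence in probability and these moment bounds carry over to
$\Sigma_n=S_{T_n}(\vt_n)/T_n$. We finish in the standard way, as in
\cite[Section 2.2]{CK19}. By \eqref{error}, the normalized error is $-Y_n/\Sigma_n$,
where the integral $Y_n=T_n^{-1/2}\int_0^{T_n}x^{\vt_n}\,d\Wb$ has bracket
$\Sigma_n$. It\^o integrals whose brackets converge in probability to a constant $I$
converge in law to $\mathcal N(0,I)$ \cite[Theorem 1.19]{Kut}. This gives the
convergence in law. By the Cauchy--Schwarz and Burkholder--Davis--Gundy inequalities,
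$$
\big(\E|Y_n/\Sigma_n|^k\big)^2\le C_k\,\E\Sigma_n^k\ \E\Sigma_n^{-2k},
$$
which is bounded for large $n$. As $k$ is arbitrary, all moments converge.
\end{proof}

The last lemma is needed only for Theorem \ref{thm:const} and Theorem
\ref{thm:design}(iii). The limits of $\br_T/T$ are known \cite[Section 3]{CK19}, but
a direct proof is short.

\begin{lem}\label{lem:bracket}
If $H>1/2$, then $\br_T/T\to0$. If $H<1/2$, there is $c_0>0$ such that
$c_0T^{2H}\le T-\br_T\le T^{2H}$ for all $T\ge1$.
\end{lem}

\begin{proof}
Let $\rho(\lambda)=c_H|\lambda|^{1-2H}$, with $c_H>0$, be the spectral density of
fractional noise, and let hats denote Fourier transforms. Since $M_T$ is the
projection of $W_T$ on the Gaussian space of $(\xi_t)_{t\le T}$,
$$
T-\br_T=\inf_\phi\E\Big(W_T-\int\phi\,d\xi\Big)^2
=\inf_\phi\frac1{2\pi}\int_\R
\Big(|\hat{\mathbf 1}_{[0,T]}-\hat\phi|^2+\rho|\hat\phi|^2\Big)\,d\lambda ,
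$$
where $\phi$ runs over step functions supported in $[0,T]$. The choice
$\phi=\mathbf 1_{[0,T]}$ gives the upper bound $T^{2H}$. For any $\phi$, the
integrand is at least $|\hat{\mathbf 1}_{[0,T]}|^2\rho/(1+\rho)$. Substituting
$z=\lambda T$, we get
$$
1-\frac{\br_T}T\ge\int_\R\frac{1-\cos z}{\pi z^2}\,
\frac{T^{2H-1}\rho(z)}{1+T^{2H-1}\rho(z)}\,dz .
$$
The first factor is a probability density. If $H>1/2$, the second factor increases
to $1$ as $T\to\infty$. If $H<1/2$ and $T\ge1$, it is at least
$T^{2H-1}\rho(z)/(1+\rho(z))$. Both claims follow.
\end{proof}

\end{document}
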